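\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}
\newcommand{\F}{\mathbb{F}}

\title{The PSPACE-hardness of understanding equipotential neural circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nervous systems often retain a behavior after a large lesion. Lashley's
principle of \emph{equipotentiality} is the extreme form of this observation:
any large enough part of a region can do the work of the whole. Sharma and
Srivastava proved that it is PSPACE-hard to decide whether the output of a
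recurrent circuit of threshold neurons ever fires, but their circuits are
fragile, and silencing one neuron disables them. We ask whether equipotential
circuits are easier to understand.

For every fixed $\delta>0$, we transform any threshold circuit, in polynomial
time, into one with the same behavior in which \emph{every} set containing a
$\delta$ fraction of the neurons produces that behavior by itself. Here the
behavior is whether the output ever fires, and only the input and output
neurons are exempt from silencing. The new circuit has polynomially bounded
integer weights, self-loops and unbounded degree. For such circuits, simulation
is therefore PSPACE-complete even if it is promised that any $1\%$ of the
neurons suffice. It also follows that the size of a minimum vital set among $N$
neurons is PSPACE-hard to approximate within a factor of $(1-\delta)N$.

It matters that the lesion is permanent. If the behavior is promised to survive
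the silencing of any quarter of the neurons, chosen anew at each time step,
then simulation is in $\mathrm{NP}\cap\mathrm{coNP}$.
\end{abstract}

\section{Introduction}

\subsection{Background}

A standard way to study a neural circuit is to silence some of its neurons and
see whether a behavior changes. A set of neurons that reproduces the behavior
when all the others are silenced is called a \emph{degenerate circuit}, and a
set that meets every degenerate circuit is called
\emph{vital}~\cite{EG,Ram}. Ramaswamy~\cite{Ram} proved that several questions
about these sets are NP-hard. Sharma and Srivastava~\cite{SS} raised four of
them to PSPACE-hardness. They did so by showing that it is PSPACE-complete just
to \emph{simulate} a recurrent circuit of threshold neurons, that is, to decide
whether its output neuron ever fires.

The circuits in that proof contain a binary counter and exactly timed delay
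lines, and whenever their output fires they have a vital set of size one.
Lesion experiments often suggest a very different organization.
Lashley~\cite{Las} reported that the maze performance of rats depended on how
much cortex was removed much more than on which part, and he used the word
\emph{equipotentiality} for the ability of any part of an area to take over its
function.

This idea has a direct formulation in the model of~\cite{SS}. Call a circuit
\emph{$\delta$-equipotential} if every set containing a $\delta$ fraction of
its neurons, together with the input and the output, is a degenerate circuit.
An experimenter could then study any convenient $\delta$ fraction of the
circuit and ignore the rest. Can such a circuit still be hard to understand?

For small $\delta$ there are good reasons to expect that it cannot. Replicating
each neuron of a large circuit does not make it equipotential, since a lesion
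may remove every copy of one neuron. A fixed error-correcting code does not
help either. Among any three activity patterns, two agree on a third of the
neurons, and these neurons may be the only survivors. The meaning of a spike
must therefore depend on the lesion. But the weights cannot adapt, no outside
controller locates the damage, and a neuron cannot tell a silenced neighbor
from a quiet one.

\subsection{Our contributions}

We show that equipotentiality nevertheless places no limit on the complexity of
simulation. Throughout, $N$ counts the \emph{interior} neurons, those other
than the input and the output.

\begin{theorem}\label{thm:intro}
Fix $\delta\in(0,1)$. Any threshold neural circuit $C$ can be transformed in
polynomial time into a $\delta$-equipotential threshold neural circuit $C^*$
whose output fires at some time if and only if the output of $C$ does. The
circuit $C^*$ has self-loops, unbounded degree, and integer weights of absolute
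value $O(N^2)$. In particular, simulating $\delta$-equipotential threshold
circuits is PSPACE-complete.
\end{theorem}

All interior neurons of $C^*$ have the same threshold, and only four different
weights occur on the edges into them. The output fires when all other activity
has stopped. So either every large set of neurons eventually falls silent, or
every large set stays active forever, and it is PSPACE-hard to tell which.

The circuit $C^*$ searches its own remains for a working copy of $C$. Each
neuron belongs to many overlapping \emph{teams}, with a role in each. A team
that is started first tests its own members, and then either simulates $C$ or
quickly stops. Teams are packed into \emph{cells} in such a way that a running
team suppresses the other teams of its cell. The main difficulty is to try the
teams one after another, since any dedicated clock could be removed by the
lesion. We arrange the cells in a tree of constant depth, so that the gradual
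extinction of activity below a cell serves as its clock. Every dense set of
survivors leaves some cell with both a working team and enough time to start it.

As a corollary, it is PSPACE-hard to distinguish circuits with a vital set of
size $1$ from circuits whose smallest vital set has size more than
$(1-\delta)N$, again with polynomially bounded weights
(Proposition~\ref{prop:vital}). We also show that some features of the
construction are necessary unless $\mathrm{P}=\mathrm{PSPACE}$. For
$\delta\le1/3$, it needs inhibition between interior neurons, inhibition of the
output, and degrees that grow with $1/\delta$ (Proposition~\ref{prop:easy}).

Optogenetic silencing, unlike a lesion, can be moved from one set of neurons to
another during an experiment. Enough robustness against this kind of
perturbation does make circuits easier.

\begin{theorem}\label{thm:moving}
Under the promise that a circuit's behavior is unchanged whenever at most $N/4$
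interior neurons are silenced at each time step, simulation is in
$\mathrm{NP}\cap\mathrm{coNP}$.
\end{theorem}

The reduction in~\cite{SS} uses weights of absolute value at most $2$ and
degree at most $6$. We do not know whether Theorem~\ref{thm:intro} holds with
constant weights, or with $\delta$ polynomially small in $N$.

\subsection{Related work}

The closest work is that of Ramaswamy~\cite{Ram} and of Sharma and
Srivastava~\cite{SS}, whose definitions we use. Adolfi, Vilas and
Wareham~\cite{AVW} study the complexity of finding sufficient and necessary
subcircuits of feedforward networks. Gurushankar and Grover~\cite{GG} prove
that finding minimal interventions is undecidable for circuits over infinite
alphabets. These results do not concern equipotential circuits.

Representing a gate by a population of copies, as we do within a team, goes back
to von Neumann~\cite{vN}. Lynch~\cite{Lyn} analyzes this method for spiking
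networks when enough copies of each neuron survive, and El Mhamdi and
Guerraoui~\cite{EMG} bound the number of failures that a feedforward network
can absorb. Coded computation protects against faults that are not evenly
spread~\cite{Spi}. Anshu et al.~\cite{ABGNV} recently obtained circuits on $N$
bits that tolerate $N^{1-o(1)}$ adversarial errors per step. A later
preprint~\cite{Const} tolerates a small constant fraction for quantum circuits
assisted by noiseless classical computation. These schemes handle arbitrary
errors that change with time, which are stronger than our faults. They rely on
encodings fixed in advance, however, and as noted above no such binary encoding
survives the loss of two thirds of its bits.

Alon and Chung~\cite{AC} construct graphs that contain a long path after all
but a $\delta$ fraction of the vertices are deleted. Our cells have a property
of the same kind, also proved by a spectral argument. In our setting the
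existence of a surviving substructure is only the first step. The damaged
circuit must also find it, and must keep the other survivors from interfering.

Finally, the constant $1/4$ in Theorem~\ref{thm:moving} is the Plotkin point of
the Z-channel, above which codes have bounded size (see~\cite{PZ}). We combine
the counting argument behind this fact with pairwise merging of states, an idea
familiar from synchronizing automata.

\section{Preliminaries}

We use the synchronous model of~\cite{SS}.

\begin{definition}[\textbf{Threshold neural circuits}]
A \emph{threshold neural circuit} is a directed graph, possibly with
self-loops, with integer edge weights $w(u,v)$ and integer thresholds
$\theta_v$. Its vertices are called neurons. The input neuron $I$ has no
incoming edges, the output neuron $O$ has no outgoing edges, and the remaining
neurons are \emph{interior}. At time $0$ only $I$ fires, and $I$ never fires
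again. A neuron $v\neq I$ fires at time $t+1$ if and only if
\[
  \sum_{u\text{ fires at time }t} w(u,v)\ \ge\ \theta_v ,
\]
where absent edges have weight $0$. The circuit is \emph{non-trivial} if $O$
fires at some time, and \emph{trivial} otherwise.
\end{definition}

A set of neurons is \emph{silent} at time $t$ if none of its members fires at
that time. To \emph{silence} a neuron is to prevent it from firing at all times.

\begin{definition}[\textbf{Degenerate and vital sets} \cite{Ram,SS}]
For a set $S$ of interior neurons of $C$, let $C[S]$ be the circuit obtained by
silencing the interior neurons outside $S$. We call the members of $S$
\emph{survivors}. The set $S$ is \emph{degenerate} if $C[S]$ and $C$ are both
trivial or both non-trivial. A set of interior neurons is \emph{vital} if it
meets every degenerate set.
\end{definition}

\begin{definition}[\textbf{Equipotential and stable circuits}]
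A circuit with $N$ interior neurons is \emph{$\delta$-equipotential} if every
set of at least $\delta N$ interior neurons is degenerate. It is
\emph{$\alpha$-stable} if, for every sequence $Z_1,Z_2,\dots$ of sets of at
most $\alpha N$ interior neurons each, preventing $Z_t$ from firing at time $t$
for all $t$ does not change whether $O$ ever fires.
\end{definition}

\subsection{The problems}

We consider two promise problems, for fixed $\delta$ and $\alpha$.

\begin{problem}[\textsc{$\delta$-Equipotential-Simulation}]
\textbf{INPUT:} A $\delta$-equipotential threshold neural circuit.
\textbf{OUTPUT:} YES if it is non-trivial, and NO otherwise.
\end{problem}

\begin{problem}[\textsc{$\alpha$-Stable-Simulation}]
\textbf{INPUT:} An $\alpha$-stable threshold neural circuit.
\textbf{OUTPUT:} YES if it is non-trivial, and NO otherwise.
\end{problem}

Our reduction starts from the following result.

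\begin{theorem}[Sharma and Srivastava \cite{SS}]\label{thm:SS}
Deciding whether a threshold neural circuit is non-trivial is PSPACE-complete.
\end{theorem}

Membership in PSPACE follows by direct simulation, whatever the weights. We
also need a classical estimate.

\begin{theorem}[Weil \cite{Weil}]\label{thm:weil}
If $p$ is prime and $f\in\F_p[x]$ has degree $d$ with $1\le d<p$, then
$\bigl|\sum_{x\in\F_p}e^{2\pi i f(x)/p}\bigr|\le(d-1)\sqrt p$.
\end{theorem}

It is convenient to put the given circuit in a standard normal form. A
\emph{NOR network} has gates $1,\dots,m$, parent sets $\Pi_j\subseteq[m]$, and
an initial state $y(0)\in\{0,1\}^m$. It evolves by the rule that $y_j(t+1)=1$
if and only if $y_i(t)=0$ for all $i\in\Pi_j$.

\begin{lemma}\label{lem:nor}
From a threshold neural circuit $C$ one can compute in polynomial time a NOR
network with $m\ge3$ gates such that $y_1(t)=y_2(t)=1$ for all $t$, and such
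that $y_m(t)=1$ for some $t$ if and only if $C$ is non-trivial.
\end{lemma}

\begin{proof}
Let $\sigma_t$ be the state of $C$ at time $t$. Represent a state by its bits
together with their complements. In this representation the update map of $C$
is computed by a polynomial-size circuit of AND and OR gates, which we may take
to have wires only between consecutive layers. Replace each layer by two layers
of NOR gates, using
$a\wedge b=\mathrm{NOR}(\mathrm{NOR}(a),\mathrm{NOR}(b))$ and
$a\vee b=\mathrm{NOR}(\mathrm{NOR}(a,b))$. Number the resulting layers
$0,\dots,D$. Initialize layers $0,\dots,D-1$ to their values on the input
$\sigma_0$, and identify layer $D$ with layer $0$. Then layer $0$ represents
$\sigma_{\lceil t/D\rceil}$ at time $t$. Let gate $m$ be the gate of layer $0$
that holds the state of $O$. Finally, add two gates $1$ and $2$ with no parents
and initial value $1$.
\end{proof}

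\section{Computational hardness of simulating equipotential circuits}

Fix a threshold neural circuit $C$ and its NOR network. We describe two
gadgets, teams and cells, and then assemble the circuit $C^*$.

\subsection{The self-testing team}

We use the following \emph{roles}:
\begin{itemize}
\item a \emph{start} role $s$;
\item \emph{data} roles $x_i^e$ for $i\in[m]$ and $e\in\{0,1\}$, which we also
  list in some order as $d_1,\dots,d_{2m}$;
\item \emph{test} roles $r_0,\dots,r_{2m}$;
\item \emph{power} roles $\pi^0$ and $\pi^1$.
\end{itemize}
There are $R=4m+3$ roles other than $s$. The following ordered pairs of roles
are \emph{excitatory}:
\begin{align}
 & s\to r_0\to d_1\to r_1\to d_2\to\dots\to d_{2m}\to r_{2m}
   &&\text{(consecutive pairs)},\label{eq:chain}\\
 & r_{2m}\to\pi^0,\qquad r_{2m}\to x_i^0
   &&\text{(for $i$ with $y_i(0)=1$)},\label{eq:load}\\
 & \pi^e\to\pi^{1-e},\qquad \pi^e\to x_i^{1-e}
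   &&\text{(for all $i$ and $e$)}.\label{eq:power}
\end{align}
The following pairs are \emph{neutral}, for $i\ne m$ and $e\in\{0,1\}$:
\begin{equation}\label{eq:neutral}
  x_i^e\to\pi^{1-e},\qquad x_i^e\to x_j^{1-e}\quad\text{(for $j$ with }i\notin\Pi_j).
\end{equation}
All other ordered pairs are \emph{inhibitory}. In particular, every role
inhibits itself and inhibits $s$.

A \emph{team} is a finite set $E$ with a role assigned to each element. One
element excites or inhibits another according to their roles. We write $[\rho]$
for the set of elements with role $\rho$, and say that $\rho$ is \emph{staffed}
if $|[\rho]|\ge3$. The team is \emph{complete} if all roles are staffed.

The \emph{successor} of $X\subseteq E$ consists of the elements of $E$ that are
excited by at least three members of $X$ and inhibited by none. If $s$ is
staffed, the \emph{run} of the team is the sequence $X_0=[s],X_1,X_2,\dots$ of
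successors, stopped at the first index $i$ with $|X_i|\le2$. This index is the
\emph{length} of the run, which is infinite if there is no such index.

\begin{lemma}\label{lem:team}
Consider a team in which $s$ is staffed. If it is not complete, its run has
length at most $R+1$. If it is complete, its run is finite if and only if $C$
is non-trivial.
\end{lemma}

\begin{proof}
Each role in the chain~\eqref{eq:chain}, except the last, excites only the next
role of the chain. So the run begins $[s],[r_0],[d_1],[r_1],\dots$, and it
stops at the first role of the chain that is not staffed, if there is one.

Suppose that the whole chain is staffed. With $e=t\bmod 2$, put
\[
  Y_t=[\pi^e]\ \cup\bigcup_{i:\,y_i(t)=1}[x_i^e].
\]
By~\eqref{eq:load}, $X_{4m+2}=Y_0$. Each $Y_t$ contains $[x_1^e]$ and
$[x_2^e]$, so it has more than two elements. At least one of these two roles
inhibits any given test role, and both inhibit $s$ and all roles with
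superscript $e$. Hence the successor of $Y_t$ contains only roles with
superscript $1-e$. Within $Y_t$, these are excited exactly by $[\pi^e]$.

If $\pi^e$ is not staffed, the successor is therefore empty. If $y_m(t)=1$ it
is also empty, since $x_m^e$ inhibits all roles with superscript $1-e$.
Otherwise \eqref{eq:power} and \eqref{eq:neutral} show that it consists of
$[\pi^{1-e}]$ and of the sets $[x_j^{1-e}]$ for which no $i\in\Pi_j$ has
$y_i(t)=1$. That is, it equals $Y_{t+1}$.

Thus, if a power role is not staffed, the run has length at most $4m+4=R+1$. If
both are staffed, the run is finite exactly when $y_m(t)=1$ for some $t$.
\end{proof}

\subsection{The cell}

We next pack many teams into a grid $[b]\times[g]$. Its rows
$G_k=\{k\}\times[g]$ are called \emph{groups}. Two distinct points are
\emph{teammates} if some team contains both.

\begin{lemma}\label{lem:cell}
Given an integer $g\ge3$ and a rational $\gamma\in(0,1)$, one can construct, in
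time polynomial in $gR/\gamma$, an integer $b\ge gR/\gamma$ and teams
$E_1,\dots,E_b\subseteq[b]\times[g]$ with the following properties.
\begin{enumerate}[\upshape(i)]
\item The points with role $s$ in $E_k$ are those of $G_k$. All other points of
  $E_k$ lie in groups $G_z$ with $z<k$.
\item Two different teams share at most one point.
\item A point outside $E_k$ has at most two teammates in $E_k$, and at most one
  in $G_k$.
\item Let $S\subseteq[b]\times[g]$, and let $K$ be a set of at least $\gamma b$
  indices $k$ with $|S\cap G_k|\ge3$. Then the team $E_k\cap S$ is complete for
  some $k\in K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p$ be the least prime exceeding $5000gR/\gamma^2$, and let $b=p^{19}$. Let
$\F$ be the field with $b$ elements, whose additive group we identify with
$\F_p^{19}$. Fix any bijection between $\F$ and $[b]$. We add indices in $\F$
and compare them in $[b]$.

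\smallskip\noindent\textbf{Construction.}
Call $A\subseteq\F$ a \emph{$B_3$ set} if the sum of three elements of $A$
determines them as a multiset. A standard example is the moment curve
\[
  M=\{(x,x^2,\dots,x^{19}):x\in\F_p\},
\]
since by Newton's identities three power sums determine a multiset of size
three when $p>3$. Note that $0\in M$.

For each role $\rho\ne s$ and each $j\in[g]$ we choose a dilate
$A_{\rho,j}=\lambda_{\rho,j}(M\setminus\{0\})$, with $\lambda_{\rho,j}\ne0$, so
that these sets are disjoint and $A=\{0\}\cup\bigcup A_{\rho,j}$ is a $B_3$
set. We do this greedily, starting from $A=\{0\}$. Throughout, $|A|\le p^2$.
Consider all expressions
\[
  U=\alpha_1+\alpha_2+\alpha_3-\alpha_4-\alpha_5-\alpha_6,\qquad
  V=\beta_1+\beta_2+\beta_3-\beta_4-\beta_5-\beta_6
\]
with $\alpha_i$ in the current set $A$ and $\beta_i\in M$. There are at most
$p^{18}$ ratios $-U/V$ with $V\neq0$, so exhaustive search finds a
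$\lambda\in\F$ different from all of them. In particular $\lambda\ne0$ and
$A\cap\lambda M=\{0\}$.

Write each element of $A\cup\lambda M$ as $\alpha+\lambda\beta$, where
$\alpha\in A$, $\beta\in M$, and at least one of them is $0$. An equality
between two sums of three such elements reads $U+\lambda V=0$, which forces
$V=0$ and then $U=0$. The two sides therefore have the same multiset of
$\alpha$'s and the same multiset of $\beta$'s, and so the same nonzero terms.
Hence $A\cup\lambda M$ is a $B_3$ set, and we may continue.

With the final set $A$, let $E_k$ consist of $G_k$, with role $s$, and of the
points
\[
  (k+a,\,j)\qquad\text{with } j\in[g],\ a\in A_{\rho,j}\text{ and } k+a<k,
\]
with role $\rho$. Property (i) holds by definition.

\smallskip\noindent\textbf{Proof of (ii).}
Since $A$ is a $B_3$ set containing $0$, a nonzero difference $a-a'$ of its
elements determines $a$ and $a'$. Consequently,
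\begin{equation}\label{eq:sidon}
  \text{two distinct indices lie in $k+A$ for at most one $k$.}
\end{equation}
So two points in different groups lie in at most one team. Two points of the
same group $G_z$ lie together only in $E_z$, because the sets $A_{\rho,j}$ are
disjoint.

\smallskip\noindent\textbf{Proof of (iii).}
Let $v\in G_z$ lie outside $E_k$, so that $z\ne k$. By~\eqref{eq:sidon}, at
most one team contains $v$ and meets $G_k$. This team is not $E_k$, so by (ii)
$v$ has at most one teammate in $G_k$.

If $z\in k+A$, then \eqref{eq:sidon} shows that every teammate of $v$ in $E_k$
lies in $G_z$, and $E_k$ has at most one point there. Suppose instead that
$z\notin k+A$. If a team $E_{k'}$ contains $v$ and meets $E_k$, there are
$a,c,c'\in A$ with $k+a=k'+c$ and $z=k'+c'$. Thus
\[
  z-k=a+c'-c,
\]
and $c\notin\{a,c'\}$ because $z-k\notin A$. Any other representation
$z-k=\tilde a+\tilde c'-\tilde c$ gives
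$a+c'+\tilde c=\tilde a+\tilde c'+c$. The $B_3$ property then implies
$\tilde c=c$ and $\tilde a\in\{a,c'\}$. So there are at most two possibilities
for $k'=k+a-c$, and by (ii) each gives $v$ at most one teammate in $E_k$.

\smallskip\noindent\textbf{Proof of (iv).}
Split $K$ into sets $K_1$ and $K_2$, each of size at least $\gamma b/3$, so
that every index in $K_1$ is smaller than every index in $K_2$. By averaging,
there is a $j\in[g]$ for which $B=\{z\in K_1:(z,j)\in S\}$ has size at least
$3|K_1|/g$. Its density $\xi=|B|/b$ is at least $\gamma/g$.

For a role $\rho\ne s$, let $f_\rho(k)$ be the fraction of $a\in A_{\rho,j}$
with $k+a\in B$. For uniform $k\in\F$ its mean is $\xi$. Dilation permutes the
non-trivial additive characters of $\F$. By Theorem~\ref{thm:weil}, the average
of any such character over $A_{\rho,j}$ therefore has absolute value at most
$(18\sqrt p+1)/(p-1)\le20/\sqrt p$. Parseval's identity bounds the variance of
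$f_\rho$ by $400\xi/p$. By Chebyshev's inequality and a union bound,
\[
  \Pr_k\bigl[f_\rho(k)<\xi/2\text{ for some }\rho\bigr]
  \le\frac{1600R}{\xi p}\le\frac{1600gR}{\gamma p}<\frac\gamma3 .
\]
Hence there is a $k\in K_2$ such that, for each $\rho\neq s$, at least
$(p-1)\xi/2\ge3$ elements $a\in A_{\rho,j}$ satisfy $k+a\in B$. Since
$B\subseteq K_1$, we have $k+a<k$ for these elements, and the points $(k+a,j)$
belong to $E_k\cap S$ with role $\rho$. The role $s$ is staffed because
$k\in K$.
\end{proof}

\subsection{The reduction}

The following statement is a more precise form of Theorem~\ref{thm:intro}.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ be rational, and let $C$ be a threshold neural circuit
with a description of length $n$. In time $(n/\delta)^{O(1/\delta)}$ one can
construct a threshold neural circuit $C^*$, with $N$ interior neurons and
weights of absolute value at most $3N^2+3$, such that:
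\begin{enumerate}[\upshape(1)]
\item if $C$ is non-trivial, then $C^*[S]$ is non-trivial for every $S$;
\item if $C$ is trivial, then $C^*[S]$ is trivial for every $S$ with
  $|S|\ge\delta N$.
\end{enumerate}
\end{theorem}

Indeed, taking $S$ to be the set of all interior neurons shows that $C^*$ has
the same behavior as $C$, and then (1) and (2) show that $C^*$ is
$\delta$-equipotential. PSPACE-completeness follows from Theorem~\ref{thm:SS}.
The rest of this section proves Theorem~\ref{thm:main}.

\paragraph{Construction of $C^*$.}
Put
\[
  g=h=\lceil8/\delta\rceil,\qquad\gamma=\delta/4,\qquad T=R+5,
\]
and apply Lemma~\ref{lem:cell}. Since $T\le gR$, we have $T/b\le\delta/4$. A
\emph{cell} is a copy of $[b]\times[g]$, with its groups and teams, whose points
are neurons.

Take the complete ordered $b$-ary tree with $h$ levels, the leaves having
height $0$. At each node of height $a$, place $b^a$ cells. These contain all
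the interior neurons of $C^*$. Each level has $b^{h-1}$ cells, so
$N=hgb^h=(n/\delta)^{O(1/\delta)}$.

List the nodes in post-order: the subtrees of the children from left to right,
and then the parent. For a node $\nu$, let $L(\nu,0)$ consist of $I$ and of the
neurons at nodes that precede $\nu$ and are not descendants of $\nu$. For
$1\le k\le b$, obtain $L(\nu,k)$ from $L(\nu,k-1)$ by adding the neurons in the
subtree of the $k$th child of $\nu$. If $\nu$ is a leaf, nothing is added.

\paragraph{Connections.}
Every interior neuron has threshold $3$. A cell at the node $\nu$ receives the
following edges, and no others.
\begin{enumerate}
\item \emph{Within the cell.} Teammates $u,v$ lie in a unique common team. We
  set $w(u,v)$ to $1$, $0$ or $-3N$ according as their roles in that team form
  an excitatory, neutral or inhibitory pair. Every other ordered pair in the
  cell, including each pair $(v,v)$, has weight $-3N$.
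\item \emph{From descendants.} Each neuron in the subtree of the $k$th child of
  $\nu$ has an edge of weight $3$ to each neuron of $G_k$, and an edge of
  weight $-3N$ to each neuron of $G_z$ for $z>k$.
\item \emph{From the left.} Each neuron of $L(\nu,0)$ has an edge of weight
  $3N^2+3$ to each neuron of the cell.
\end{enumerate}
The output $O$ has threshold $0$ and an edge of weight $-1$ from every other
neuron. It fires at time $t+1$ exactly when all other neurons are silent at
time $t$.

We call the edges of weight $1$, $3$, $-3N$ and $3N^2+3$ \emph{excitatory},
\emph{cue}, \emph{inhibitory} and \emph{hold} edges, respectively. An edge is
\emph{active} when its source fires. As there are only $N$ interior neurons,
the weights give the following rule.

\begin{observation}\label{obs:rule}
A survivor with an active incoming hold edge fires at the next step. A survivor
without one fires at the next step if and only if it has no active inhibitory
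edge, and has either an active cue edge or at least three active excitatory
edges.
\end{observation}

\paragraph{The cues.}
Fix a set $S$ of survivors, and consider the evolution of $C^*[S]$. Edges
between different nodes go forward in the post-order, and the interior
thresholds are positive. So if $I$ and an initial segment of the post-order are
silent at some time, they remain silent forever. Each $L(\nu,k)$ is a set of
this form. Let $\tau(\nu,k)\in\{1,2,\dots,\infty\}$ be the first time at which
it is silent, and put $\tau(\nu,b+1)=\infty$. Then
\[
  \tau(\nu,0)\le\tau(\nu,1)\le\dots\le\tau(\nu,b+1).
\]
Say that the \emph{cue} of $\nu$ at time $t$ is $k$ if
$\tau(\nu,k-1)\le t<\tau(\nu,k)$. The cue is defined from time $\tau(\nu,0)$
on, and it never decreases.

If the cue is $k\le b$, then $L(\nu,k-1)$ is silent and some neuron in the
subtree of the $k$th child fires. This gives the next observation, which also
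holds for $k=b+1$ with the convention $G_{b+1}=\emptyset$.

\begin{observation}\label{obs:cue}
Suppose that the cue of $\nu$ is $k$. In each cell at $\nu$, no hold edge is
active, and the active edges from outside the cell are as follows. Neurons in
groups $G_z$ with $z<k$ receive none. Neurons of $G_k$ receive a cue edge and
no inhibitory edge. Neurons in groups $G_z$ with $z>k$ receive an inhibitory
edge.
\end{observation}

We can now describe the whole history of a cell.

\begin{claim}\label{cl:history}
Fix a cell at a node $\nu$ with $t_0=\tau(\nu,0)<\infty$, and let $X(t)$ be the
set of its neurons that fire at time $t$. Then $X(t_0+1)=\emptyset$. Moreover,
if $t>t_0$ and the cue at time $t$ is $k$, the following hold.
\begin{enumerate}[\upshape(a)]
\item If $X(t)=\emptyset$, then $X(t+1)=S\cap G_k$.
\item If $1\le|X(t)|\le2$, then $X(t+1)\subseteq G_k$ and $|X(t+1)|\le1$. If in
  addition $X(t)$ meets $G_k$, then $X(t+1)=\emptyset$.
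\item If $|X(t)|\ge3$ and $X(t)\subseteq E_j$ for some $j\le k$, then $X(t+1)$
  is the successor of $X(t)$ in the team $E_j\cap S$.
\end{enumerate}
\end{claim}

\begin{proof}
We use Observations~\ref{obs:rule} and~\ref{obs:cue} throughout. Some neuron of
$L(\nu,0)$ fires at time $t_0-1$, so all survivors in the cell fire at time
$t_0$. At that time no hold edge is active and each survivor inhibits itself.
Thus $X(t_0+1)=\emptyset$.

Part (a) is immediate. In (b), no neuron has three active excitatory edges, so
$X(t+1)\subseteq G_k$. This settles the case $k=b+1$. For $k\le b$, take
$u\in X(t)$. If $u\in E_k$, it inhibits all of $G_k$, since every role inhibits
$s$. If $u\notin E_k$, it inhibits all but at most one neuron of $G_k$, by
Lemma~\ref{lem:cell}(iii).

In (c), a neuron outside $E_j$ has at most two teammates in $X(t)$, by
Lemma~\ref{lem:cell}(iii). It is therefore inhibited by some member of $X(t)$.
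The neurons of $G_j$ are inhibited too, just as they are in the team. The
remaining neurons of $E_j$ lie in groups $G_z$ with $z<j\le k$, by
Lemma~\ref{lem:cell}(i). They receive no active edge from outside the cell, so
the survivors among them follow the successor rule.
\end{proof}

It follows that after time $t_0$ the size of $X(t)$ can rise from at most two
to at least three only by a step from $\emptyset$ to $S\cap G_j$, where $j$ is
the cue. Since the cue never decreases, the cell then follows the run of the
team $E_j\cap S$ until that run ends. In particular, later cues cannot disturb
a run, and at every time $t>t_0$ with $|X(t)|\ge3$ the cell is in the course of
a run.

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
If $C$ is non-trivial, every run of every team is finite, by
Lemma~\ref{lem:team}. We show by induction along the post-order that each node
$\nu$ is eventually silent forever. The set $L(\nu,b)$ consists of $I$ and the
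neurons at all nodes before $\nu$, so $\tau(\nu,b)<\infty$ by induction. From
that time on the cue of $\nu$ is $b+1$. Each cell at $\nu$ finishes any run in
progress. By Claim~\ref{cl:history}(a) and (b) with $G_{b+1}=\emptyset$, it is
silent from the next step on. Thus all interior neurons are eventually silent,
and $O$ fires.
\end{proof}

For part (2) we must show that some complete team is started. This requires its
cue to outlast any failed run that is still in progress. Call a pair $(\nu,k)$
\emph{slow} if the $k$th child of $\nu$ exists and has at least $T$ children
whose subtrees contain survivors.

\begin{claim}\label{cl:slow}
If $(\nu,k)$ is slow and $\tau(\nu,k)<\infty$, then
$\tau(\nu,k)\ge\tau(\nu,k-1)+T$.
\end{claim}

\begin{proof}
Let $\mu$ be the $k$th child of $\nu$. Then $L(\mu,0)=L(\nu,k-1)$ and
$L(\mu,b)\subseteq L(\nu,k)$. Suppose that the subtree of the $i$th child of
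$\mu$ contains a survivor $v$. Every neuron of $L(\mu,i-1)$ has a hold edge to
$v$, and one of them fires at time $\tau(\mu,i-1)-1$. So $v$ fires at time
$\tau(\mu,i-1)$. As $v\in L(\mu,i)$, we get $\tau(\mu,i)\ge\tau(\mu,i-1)+1$.
This happens for at least $T$ values of $i$.
\end{proof}

Call a group \emph{live} if it contains at least three survivors. A lesion may
remove all the descendants of many live groups. But if it spares a $\delta$
fraction of the neurons, it cannot deprive all live groups of their clocks.

\begin{claim}\label{cl:density}
If $|S|\ge\delta N$, there are a node $\nu$ and a cell at $\nu$ such that, for
at least $\gamma b$ indices $k$, the group $G_k$ of this cell is live and
$(\nu,k)$ is slow.
\end{claim}

\begin{proof}
Groups that are not live contain at most $2N/g$ survivors in total. So the
fraction of groups that are live is at least $\delta-2/g\ge3\delta/4$.

Choose a uniformly random path $\nu_{h-1},\dots,\nu_0$ from the root to a leaf.
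For $a\ge1$, let $k_a$ be the position of $\nu_{a-1}$ among the children of
$\nu_a$, and let $k_0$ be uniform in $[b]$. Independently choose a uniform
height $a$, then a uniform cell at $\nu_a$, and take its group $G_{k_a}$. All
levels have the same number of groups, so this group is uniformly distributed
among the groups of $C^*$.

If the chosen group is live, then $\nu_a$ contains a survivor, and at least one
of the following occurs.
\begin{itemize}
\item At most one node of the path below $\nu_a$ contains a survivor. For a
  given path, at most two nodes containing survivors have this property. So
  this case has probability at most $2/h\le\delta/4$.
\item We have $a\ge2$, and the subtree of $\nu_{a-2}$ contains a survivor.
  Given $a$, $\nu_a$ and $k_a$, the node $\nu_{a-2}$ is a uniform child of
  $\nu_{a-1}$. So the probability that this case occurs while $(\nu_a,k_a)$ is
  not slow is at most $T/b\le\delta/4$.
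\end{itemize}
With probability at least $3\delta/4-\delta/4-\delta/4=\gamma$, the group is
therefore live and $(\nu_a,k_a)$ is slow. Averaging over cells proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Let $C$ be trivial and $|S|\ge\delta N$, and suppose that $O$ fires in
$C^*[S]$. Then all other neurons are silent from some time on. So
$\tau(\nu,k)<\infty$ for all $\nu$ and all $k\le b$, and every run that occurs
in a cell is finite. By Lemma~\ref{lem:team}, no such run belongs to a complete
team, and each has length at most $R+1$.

By Claim~\ref{cl:density} and Lemma~\ref{lem:cell}(iv), there are a node $\nu$,
a cell at $\nu$ and an index $k$ such that $(\nu,k)$ is slow and the team
$E_k\cap S$ of this cell is complete. Put $t_1=\tau(\nu,k-1)\ge\tau(\nu,0)$. By
Claim~\ref{cl:slow}, the cue of $\nu$ equals $k$ at all times from $t_1$ to
$t_1+R+4$.

At time $t_1+1$ the cell either has at most two firing neurons or is in the
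course of a run. Hence $|X(t)|\le2$ for some $t$ with $t_1+1\le t\le t_1+R+2$.
By Claim~\ref{cl:history}(b), one of $X(t)$, $X(t+1)$ and $X(t+2)$ is empty.
The cue is still $k$ at that time, so the next state of the cell is $S\cap G_k$
by Claim~\ref{cl:history}(a). This starts the run of the complete team
$E_k\cap S$, a contradiction.
\end{proof}

\section{Corollaries and limits of the hardness result}

\subsection{Vital sets}

It is PSPACE-hard to decide whether a circuit has a vital set of size
one~\cite{SS}. Theorem~\ref{thm:main} gives nearly the largest possible gap for
this question.

\begin{proposition}\label{prop:vital}
Fix $\delta\in(0,1)$. Consider threshold neural circuits with $N$ interior
neurons and weights of absolute value $O(N^2)$, in which the set of all
interior neurons is vital. It is PSPACE-hard to distinguish the following cases.
\begin{enumerate}[\upshape(1)]
\item There is a vital set of size $1$.
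\item The circuit is $\delta$-equipotential, so that every vital set has size
  more than $(1-\delta)N$.
\end{enumerate}
Thus the size of a minimum vital set is PSPACE-hard to approximate within a
factor of $(1-\delta)N$, although a factor of $N$ is trivial.
\end{proposition}

\begin{proof}
We may assume that $\delta$ is rational. Given $C$, construct $C^*$, and let
$N-1$ be its number of interior neurons. Add an interior neuron $z$ with
threshold $1$, with edges of weight $1$ from $I$ and from itself, and with an
edge of weight $-1$ to $O$. Unless it is silenced, $z$ fires at all positive
times and keeps $O$ from firing. The new circuit is therefore trivial. It
becomes non-trivial when all interior neurons are silenced, so the empty set is
not degenerate and the set of all interior neurons is vital.

If $C$ is non-trivial, then by Theorem~\ref{thm:main}(1) the output fires
whenever $z$ is silenced. Every degenerate set then contains $z$, and $\{z\}$
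is vital. Suppose that $C$ is trivial, and let $|S|\ge\delta N$. If $z\in S$,
then $O$ never fires. If $z\notin S$, the same follows from
Theorem~\ref{thm:main}(2). So $S$ is degenerate.
\end{proof}

The behavior of the circuits in this proof is persistent activity. The proof
shows that it is PSPACE-hard to tell whether silencing one specified neuron
ends this activity, or whether the activity survives every lesion of at most
$99\%$ of the neurons.

\subsection{Equipotential circuits that are easy to simulate}

An algorithm for an equipotential circuit is free to choose the lesion that it
simulates. This gives polynomial-time algorithms for several classes of
circuits.

\begin{proposition}\label{prop:easy}
\textsc{$\delta$-Equipotential-Simulation} can be solved in polynomial time
under any one of the following restrictions.
\begin{enumerate}[\upshape(1)]
\item $\delta\le1/2$, and no edge between interior neurons has negative weight.
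\item $\delta\le1/3$, and no edge from an interior neuron to $O$ has negative
  weight.
\item Each interior neuron is adjacent to at most $1/\delta-1$ other interior
  neurons.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $S_1$ be the set of interior neurons that fire at time $1$. Among the other
interior neurons, let $S_2$ contain those with threshold at most $0$, and let
$S_3$ contain the rest.

For (1), let $S$ be the larger of $S_1$ and $S_2\cup S_3$. It is degenerate. At
time $1$, either all of $S$ fires or none of it does. From then on the update
map on $S$ is monotone, so the set of firing neurons only shrinks or only
grows. It is constant from time $N+1$ on, and it suffices to simulate $N+2$
steps.

For (2), let $S$ be the largest of $S_1$, $S_2$ and $S_3$. With the other
interior neurons silenced, all of $S$ fires at time $1$ in the first case, all
of $S$ fires at time $2$ in the second, and no member of $S$ ever fires in the
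third. Since $O$ depends monotonically on the interior neurons, it fires by
time $3$ or never.

For (3), greedily find a set $S$ of at least $\delta N$ pairwise non-adjacent
interior neurons, and silence the others. From time $1$ on, the next state of a
survivor depends only on its own state. Every map $f\colon\{0,1\}\to\{0,1\}$
satisfies $f\circ f\circ f=f$, so the states of $S$ at times $2$ and $4$ agree.
It suffices to simulate four steps.
\end{proof}

\subsection{Silencing that changes with time}

We finish by proving that \textsc{$\frac14$-Stable-Simulation} has
polynomial-size certificates for both answers. It is therefore not PSPACE-hard
under many-one reductions unless $\mathrm{NP}=\mathrm{PSPACE}$. The reason is
that silencing a quarter of the neurons at each step is enough to steer any
circuit quickly into a short cycle.

\begin{proof}[Proof of Theorem~\ref{thm:moving}]
For a set $X$ of interior neurons, let $\Phi(X)$ be the set of interior neurons
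that fire one step after exactly $X$ fires. Define a directed graph on the
$2^N$ states, with an edge $X\to Y$ whenever $Y\subseteq\Phi(X)$ and
$|\Phi(X)\setminus Y|\le N/4$. Every state has an outgoing edge, and each edge
is a step that can be produced by silencing at most $N/4$ neurons.

Put $Q=(N+1)^2$. We claim that among any $Q+1$ states, two have a common
out-neighbor. Some $N+2$ of the states have the same value of $|\Phi(X)|$.
Represent their sets $\Phi(X)$ as vectors in $\{-1,1\}^N$. Among any $N+2$
vectors in $\mathbb{R}^N$, two have a non-negative inner product. So two of the
sets, $\Phi(X)$ and $\Phi(X')$, differ in at most $N/2$ neurons. As they have
the same size, each has at most $N/4$ neurons outside the other. Their
intersection is a common out-neighbor of $X$ and $X'$.

Now place a token on every state, and move the tokens in rounds. In each round,
greedily pair off occupied states that have a common out-neighbor, until at
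most $Q$ are unpaired. Move all the tokens of each pair to a common
out-neighbor, and all the tokens of each unpaired state to one of its
out-neighbors. If $q$ states were occupied before the round, at most $(q+Q)/2$
are occupied after it. After $N$ rounds, at most $Q$ states are occupied.

Let $\varphi(X)$ be the final position of the token that started at $X$. There
is a walk of length $N$ from $X$ to $\varphi(X)$, and $\varphi$ takes at most
$Q$ values. Let $X_1$ be the state of the unperturbed circuit at time $1$. Two
of the states $\varphi(X_1),\dots,\varphi^{Q+1}(X_1)$ coincide. Hence there is
a walk from $X_1$, of length at most $N(Q+1)$, that ends at a state it has
already visited.

Any such walk is a certificate, and its edges can be checked in polynomial
time. Repeating its final cycle forever describes an evolution in which at most
$N/4$ neurons are silenced at each step. In this evolution $O$ fires if and
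only if it fires at time $1$ or immediately after one of the listed states. By
stability, this is also the answer for the unperturbed circuit.
\end{proof}

The proof uses only that the update functions can be evaluated in polynomial
time. If they may be given by arbitrary Boolean circuits, the constant $1/4$ is
sharp. For every $\alpha<1/4$ there are efficiently encodable binary codes of
polynomial length that can be decoded from an $\alpha$ fraction of errors in
polynomial time~\cite{For}. Let $I$ load the interior neurons with the encoding
of the state of $C$ at time $1$. At later times, let each interior neuron
decode, apply the update map of $C$, and compute its own bit of the new
codeword, and let $O$ report the decoded output bit. This circuit is
$\alpha$-stable and has the same behavior as $C$, so simulation is PSPACE-hard
for such circuits. We make no claim that $1/4$ is sharp for threshold neurons.

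\begin{thebibliography}{99}

\bibitem{AVW} F.~Adolfi, M.~G. Vilas and T.~Wareham. The computational
complexity of circuit discovery for inner interpretability. In \emph{ICLR},
2025. arXiv:2410.08025.

\bibitem{AC} N.~Alon and F.~R.~K. Chung. Explicit construction of linear sized
tolerant networks. \emph{Discrete Mathematics} 72 (1988), 15--19.

\bibitem{ABGNV} A.~Anshu, N.~P. Breuckmann, L.~Golowich, Q.~T. Nguyen and
U.~Vazirani. Classical adversarial fault-tolerance and PCPs. In \emph{FOCS},
2026. arXiv:2608.16860.

\bibitem{EG} G.~M. Edelman and J.~A. Gally. Degeneracy and complexity in
biological systems. \emph{PNAS} 98 (2001), 13763--13768.

\bibitem{EMG} E.~M. El Mhamdi and R.~Guerraoui. When neurons fail.
arXiv:1706.08884, 2017.

\bibitem{Const} Fault-tolerant quantum computation with a constant fraction of
adversarial errors. Preprint, arXiv:2612.29299, 2026.

\bibitem{For} G.~D. Forney. \emph{Concatenated Codes}. MIT Press, 1966.

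\bibitem{GG} K.~Gurushankar and P.~Grover. A minimal intervention definition of
reverse engineering a neural circuit. arXiv:2110.00889, 2021.

\bibitem{Las} K.~S. Lashley. \emph{Brain Mechanisms and Intelligence}.
University of Chicago Press, 1929.

\bibitem{Lyn} N.~Lynch. Abstraction in neural networks. arXiv:2408.02125, 2024.

\bibitem{PZ} N.~Polyanskii and Y.~Zhang. Codes for the Z-channel. \emph{IEEE
Transactions on Information Theory} 69 (2023).

\bibitem{Ram} V.~Ramaswamy. An algorithmic barrier to neural circuit
understanding. bioRxiv, doi:10.1101/639724, 2019.

\bibitem{SS} V.~S. Sharma and P.~Srivastava. The PSPACE-hardness of
understanding neural circuits. arXiv:2006.08266, 2020.

\bibitem{Spi} D.~A. Spielman. Highly fault-tolerant parallel computation. In
\emph{FOCS}, 1996.

\bibitem{vN} J.~von Neumann. Probabilistic logics and the synthesis of reliable
organisms from unreliable components. In \emph{Automata Studies}, Princeton
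University Press, 1956, 43--98.

\bibitem{Weil} A.~Weil. On some exponential sums. \emph{PNAS} 34 (1948),
204--207.

\end{thebibliography}

\end{document}
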